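# The limits of Shifted CholeskyQR for tall sparse matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine how much sparsity can enlarge the range of condition numbers handled by Shifted CholeskyQR3 (SCholeskyQR3). We take $X\in\mathbb R^{m\times n}$ with $m/n^2$ above a constant and $mn\mathbf u$ below a constant, where the unit roundoff $\mathbf u$ is a parameter. Rounding is to nearest, and Gram matrices are accumulated row by row. For $n\ge48$ and at most $rm$ non-zero elements, $1\le r\le n$, the worst-case range has exact order $1/(m\mathbf u(nr)^{1/4})$. An explicit shift attains this order, and we construct a matrix with a condition number of the same order on which the algorithm breaks down for **every** shift. With at most three non-zero elements in each row, the range is $1/(m\mathbf un^{1/4})$ up to a factor $O((\ln n)^{1/4})$. With at most two, it is $1/(m\mathbf u)$ up to a factor $O(\ln n)$. This jump comes from a structural result: the orthogonal factor of a full-rank matrix with at most two non-zero elements in each row satisfies $\||Q|\|_2=O(\ln n)$ in every column order, and this order is attained.

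## 1 Introduction

QR factorization of tall matrices is a basic step in least squares problems, eigensolvers and low-rank approximation. CholeskyQR-type algorithms suit this task because they consist mainly of matrix products and need little communication. Their weakness is that Cholesky factorization may break down when the input is ill-conditioned.

### 1.1 Summary of Shifted CholeskyQR3

CholeskyQR is Algorithm 1 with $s=0$. Applying it twice gives an accurate factorization of moderately conditioned matrices [1]. Fukaya et al. [2] put a pass with a shifted item $s$ in front of these two passes, which gives Algorithm 2.

> **Algorithm 1.** $[W,Y]=\mathrm{SCholeskyQR}(X)$
> 1. $G=X^\top X$,
> 2. $Y=\mathrm{Cholesky}(G+sI)$,
> 3. $W=XY^{-1}$.

> **Algorithm 2.** $[Q,R]=\mathrm{SCholeskyQR3}(X)$
> 1. $[W,Y]=\mathrm{SCholeskyQR}(X)$,
> 2. $[V,D]=\mathrm{CholeskyQR}(W)$,
> 3. $[Q,J]=\mathrm{CholeskyQR}(V)$,
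> 4. $Z=JD$, $R=ZY$.

Fan, Guan and Qiao [3] reduced $s$ by using column norms. Guan and Fan [4] then chose $s$ from the number of non-zero elements and the largest element of a sparse $X$. Other works use a probabilistic model of rounding [5], or change the algorithm through sketching [6], an implicit orthogonal factor [7] or mixed precision [8].

### 1.2 New considerations

The conditions on $\kappa_2(X)$ in [2–4] are sufficient conditions. They leave open how much a better shift could gain from sparsity. A lower bound for this question has to defeat every shift, including one chosen with full knowledge of $X$.

There is a second difficulty. The matrix $W$ is usually dense, and [4] analyzes the later passes with bounds for dense matrices. We need to know whether a sparse $X$ can produce a $W$ that is as harmful as an arbitrary dense matrix.

### 1.3 Our contributions in this work

We show that it can, even when $X$ has at most $m$ non-zero elements. Up to a logarithm, three non-zero elements in each row are also enough, while two are not.

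We use the notation of [3, 4]. The number of non-zero elements of $X$ is $k$, its largest column norm is $\|X\|_g$, and
$$c=\max|x_{ij}|,\qquad l=\frac{c\sqrt k}{\|X\|_2},\qquad p=\frac{\|X\|_g}{\|X\|_2}.$$
The matrix $|X|$ is the entrywise absolute value, $\mathbf 1$ is a vector of ones, and $\preceq$ is the semidefinite order. Constants in $O(\cdot)$ are absolute.

Arithmetic is binary, with rounding $fl(\cdot)$ to nearest and without overflow or underflow. The Gram matrix of the rows $x_1^\top,x_2^\top,\dots$ is computed by
$$G_0=0,\qquad G_t=fl(G_{t-1}+P_t),\qquad P_t=fl(x_tx_t^\top).\tag{1.1}$$
A fused multiply-add, with $P_t=x_tx_t^\top$, is also allowed. Cholesky factorization and substitution may use any order of summation. *Breakdown* means that a Cholesky pivot is not positive. Our general settings are
$$n\ge4,\qquad m\ge n^2,\qquad mn\mathbf u\le\tfrac1{64}.\tag{1.2}$$
They imply $m\mathbf u\le1/256$ and $m\sqrt n\,\mathbf u\le1/128$.

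#### 1.3.1 The existing sufficient conditions

We recall the earlier results for comparison only.

**Lemma 1.1 (The conditions in [3, 4]).** *Assume (1.2). For $s=11n(m+n+1)\mathbf u\|X\|_g^2$ and for $s=11(m+n+1)\mathbf u\,kc^2$, respectively, sufficient conditions for SCholeskyQR3 are*
$$\kappa_2(X)\le\frac1{86\,pn(m+n+1)\mathbf u},\qquad \kappa_2(X)\le\frac1{85\,l\sqrt n\,(m+n+1)\mathbf u}.$$

#### 1.3.2 The range of SCholeskyQR3 for sparse matrices

**Theorem 1.2 (Breakdown for every shift).** *There is an absolute constant $C_0\ge64$ with the following property. Let $n\ge48$, $m\ge C_0n^2$ and $C_0mn\mathbf u\le1$. In each case below, there is a full-rank floating-point $X\in\mathbb R^{m\times n}$ on which SCholeskyQR3 with (1.1) breaks down for every $s\ge0$.*

*(i) For any given $1\le r\le n$, we have $k\le rm$ and*
$$\kappa_2(X)\le\frac{C_0}{m\mathbf u\,(nr)^{1/4}}.$$
*If $mn^{3/2}\mathbf u\le1$, this $X$ also satisfies $l\le C_0\sqrt r$.*

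*(ii) Each row has at most three non-zero elements, and $\kappa_2(X)\le C_0(\ln n)^{1/4}/(m\mathbf u\,n^{1/4})$.*

*(iii) Each row has at most two non-zero elements, and $\kappa_2(X)\le C_0/(m\mathbf u)$.*

The next theorem concerns exact arithmetic and does not need (1.2). Let $v$ be the number of rows of $X$ with more than two non-zero elements, and put
$$\mu=64\ln(2n+1)\,\big(1+\sqrt v\,\lceil\log_2n\rceil\big).$$

**Theorem 1.3 (The orthogonal factor of a sparse matrix).** *Let $X$ have full column rank $n\ge2$, and let $X=QR$ be its thin QR factorization. Then $\||Q|\|_2\le\mu$. For $v=0$, the order $\ln n$ is attained for infinitely many $n$.*

For the sufficient condition, define
$$\rho=\max\Big\{1,\ \min\Big(\frac{\|X\|_F}{\|X\|_2},\sqrt{\frac km}\Big)\Big\}\le\min(l,\sqrt n),\qquad \psi=\min(n^{1/4},\mu).$$

**Theorem 1.4 (Rounding error analysis of SCholeskyQR3).** *Assume (1.1) and (1.2). Let $X$ be a floating-point matrix with*
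$$11m\rho\mathbf u\|X\|_2^2\le s\le12m\rho\mathbf u\|X\|_2^2,\qquad \kappa_2(X)\le\frac1{45\,m\mathbf u\,\psi\sqrt\rho}.\tag{1.3}$$
*Then SCholeskyQR3 runs to completion, and*
$$\|Q^\top Q-I\|_F\le5m\sqrt n\,\mathbf u,\qquad \|QR-X\|_F\le8n^2\mathbf u\|X\|_2.$$

**Table 1.** Worst-case range of $m\mathbf u\,\kappa_2(X)$ up to absolute constants, under the assumptions of Theorem 1.2.

| Class of matrices | Guaranteed by Lemma 1.1 | Guaranteed by Theorem 1.4 | Every shift fails on an example |
|---|---|---|---|
| $k\le rm$ | $n^{-1}$ | $(nr)^{-1/4}$ | $(nr)^{-1/4}$ |
| $l\le C_0\sqrt r$, with $mn^{3/2}\mathbf u\le1$ | $(nr)^{-1/2}$ | $(nr)^{-1/4}$ | $(nr)^{-1/4}$ |
| At most three per row | $n^{-1}$ | $n^{-1/4}$ | $(n/\ln n)^{-1/4}$ |
| At most two per row | $n^{-1}$ | $1/\ln n$ | $1$ |

**Remark 1.** Since $\psi\sqrt\rho\le\sqrt n\le\min(pn,l\sqrt n)$, the range (1.3) contains both ranges of Lemma 1.1. By the first row of Table 1, a density $k/(mn)\ge1/n$ gains exactly the order $(mn/k)^{1/4}$ over dense matrices. By the second row, the factor $l\sqrt n$ of [4] can be replaced by its square root, and no choice of shift improves this order in that regime. Both sparsity patterns tested in [4] have $v\le2$. For such patterns, under (1.2), we get a range of order at least $1/(m\mathbf u\ln^2n)$.

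**Remark 2.** The closest results to Theorem 1.3 concern electrical flows. For weighted incidence matrices, Schild, Rao and Srivastava [9] proved $\||QQ^\top|\|_2=O(\ln^2n)$, using an elimination order chosen for each test vector. Gurel-Gurevich, Nachmias and Sachdeva [10] improved the bound to $2\ln n$. A bound on the projection does not by itself control $Q$: a normalized Hadamard matrix has $QQ^\top=I$ and $\||Q|\|_2=\sqrt n$. We borrow the method of heat flow and entropy from [10]. The new step extends it to the dense rows of a Cholesky factor in a prescribed order.

**Remark 3.** Table 1 compares orders in $m$, $n$, $r$ and $\mathbf u$. We do not evaluate $C_0$, and we do not claim that the assumptions of Theorem 1.2 can be met with $\mathbf u=2^{-53}$. Likewise, $\mu<n^{1/4}$ only for very large $n$. Theorem 1.4 is explicit and applies in double precision.

### 1.4 Outline of this work

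Section 2 collects rounding error bounds. Section 3 constructs the matrices of Theorem 1.2. Section 4 proves Theorems 1.3 and 1.4, and Section 5 concludes.

## 2 Some lemmas regarding rounding errors

In this section, (1.2) holds and matrices have at most $m$ rows and $n$ columns. We write $\gamma_j=j\mathbf u/(1-j\mathbf u)$, so that $\gamma_j\le1.02j\mathbf u$ for $j\le m+1$.

**Lemma 2.1 (Rounding error in one addition).** *Let $g$ be a floating-point number, let $x$ be real, and put $\Delta=fl(g+x)-g$. Then $|\Delta-x|\le\min(|x|,\mathbf u|g+x|)$. If $|x|<\mathbf u|g|/2$, then $\Delta=0$.*

*Proof.* The relative rounding error is at most $\mathbf u$, and $g$ is itself a candidate for $fl(g+x)$. Every other floating-point number is at distance at least $\mathbf u|g|$ from $g$. ∎

**Lemma 2.2 (Products and triangular systems [11, Section 3.5, Theorem 8.5]).** *A product with inner dimension $j$ satisfies $|fl(AB)-AB|\le\gamma_j|A||B|$. Each computed row of $W=XY^{-1}$ satisfies $w^\top(Y+\Delta Y)=x^\top$ with $|\Delta Y|\le\gamma_n|Y|$.*

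Put $\eta=\gamma_n\sqrt n\,\kappa_2(Y)$. If $\eta<1$, the identity $w^\top-x^\top Y^{-1}=-w^\top\Delta Y\,Y^{-1}$ gives
$$\|w^\top-x^\top Y^{-1}\|_2\le\frac\eta{1-\eta}\|x^\top Y^{-1}\|_2.\tag{2.1}$$
In particular, if $\kappa_2(Y)\le0.41/\sqrt{m\mathbf u}$, then $\eta\le0.014$ and
$$\|W-XY^{-1}\|_F\le1.04\,m\mathbf u\,\kappa_2(Y)\|XY^{-1}\|_2.\tag{2.2}$$

**Lemma 2.3 (Rounding error in Cholesky factorization).** *Let $G$ be a symmetric floating-point matrix, $A=G+sI$, $a=\max_i|A_{ii}|$ and $\nu=1.65n^2\mathbf u$. Cholesky factorization of $fl(A)$ completes if $\lambda_{\min}(A)>\nu a$. Whenever it completes, its factor satisfies $\|Y^\top Y-A\|_F\le\nu a$. Hence it breaks down if $\lambda_{\min}(A)<-\nu a$.*

*Proof.* Put $\gamma=\gamma_{n+1}/(1-\gamma_{n+1})\le1.01(n+1)\mathbf u$. We use Demmel's results [11, Theorems 10.5 and 10.7]. The factorization completes if the matrix scaled to unit diagonal has smallest eigenvalue above $n\gamma$. Completion alone implies that each element of the backward error is at most $\gamma$ times the largest diagonal element. Rounding $A$ changes only its diagonal, by at most $\mathbf ua$ in each element. The claims follow from $n\gamma(1+\mathbf u)+\sqrt n\,\mathbf u\le\nu$. ∎

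The next lemma is a form of a known perturbation bound [12].

**Lemma 2.4 (Perturbation of the Cholesky factor).** *Let $Y$ and $Y_0$ be upper triangular with positive diagonals, and let $Y^\top Y=Y_0^\top Y_0+E$. If $f=\|Y_0^{-1}\|_2^2\|E\|_F\le0.4$, then $\|YY_0^{-1}-I\|_F\le f$.*

*Proof.* Assume $f>0$. For $0\le t\le1$, let $I+\Gamma_t$ be the Cholesky factor of $I+tY_0^{-\top}EY_0^{-1}$. Then
$$\sqrt2\|\Gamma_t\|_F\le\|\Gamma_t+\Gamma_t^\top\|_F\le f+\|\Gamma_t\|_F^2.$$
This excludes $\|\Gamma_t\|_F=f$. Since $\Gamma_0=0$, continuity proves the claim. ∎

We bound the error in (1.1) through the intermediate matrices, as in Wilkinson's analysis of Cholesky factorization [13].

**Lemma 2.5 (Rounding error in the Gram matrix).** *If a floating-point $X$ has $m'\le m$ rows and $k$ non-zero elements, then*
$$\|G_{m'}-X^\top X\|_F\le2.1\mathbf u\min\big(m'\|X^\top X\|_F,\ \sqrt{m'k}\,\|X\|_2^2\big).$$

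*Proof.* Let $\mathcal I_t$ be the support of $x_t$. Let $b_t$ be the Frobenius norm of the principal submatrix of $X^\top X$ on $\mathcal I_t$. Put $A_t=\sum_{i\le t}x_ix_i^\top$ and $E_t=G_t-A_t$.

Step $t$ changes only the elements in $\mathcal I_t\times\mathcal I_t$. Since $0\preceq x_tx_t^\top\preceq A_t\preceq X^\top X$, both $x_tx_t^\top$ and $A_t$ have Frobenius norm at most $b_t$ there. Therefore,
$$\|E_t\|_F\le\|E_{t-1}\|_F+\mathbf ub_t+\mathbf u\big(b_t+\|E_{t-1}\|_F+\mathbf ub_t\big)\le(1+\mathbf u)\big(\|E_{t-1}\|_F+2\mathbf ub_t\big).$$
Thus $\|E_{m'}\|_F\le2.1\mathbf u\sum_tb_t$. Finally, $b_t\le\min(\|X^\top X\|_F,\sqrt{|\mathcal I_t|}\,\|X\|_2^2)$ and $\sum_t\sqrt{|\mathcal I_t|}\le\sqrt{m'k}$. ∎

## 3 Proof of Theorem 1.2

Small terms added to a large sum may be lost. This stagnation is a known source of biased rounding errors [14]. We first build a dense matrix $Z_d$ for which stagnation makes the computed Gram matrix indefinite. We then build a sparse matrix which the shifted pass turns into an approximate multiple of $Z_d$, followed by additional rows. The use of extra unknowns to obtain sparsity is related to matrix stretching [15].

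### 3.1 The building blocks

Let $\theta>0$ be a small absolute constant. Constants in $O(\cdot)$ do not depend on $\theta$. Put $N=\lfloor m/20\rfloor$. Choosing $C_0$ after $\theta$, we may assume
$$2n^2\le\theta^3N,\qquad mn\mathbf u\le\theta^2.\tag{3.1}$$

For a power of four $d\ge1$, define
$$H=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad S=H^{\otimes\log_2d},\qquad \Sigma=\operatorname{diag}(1,-1,-1,-1)^{\otimes\log_4d}.$$
The matrices $S$ and $S\Sigma S=(\tfrac12\mathbf 1\mathbf 1^\top-I_4)^{\otimes\log_4d}$ are symmetric and orthogonal, with all elements equal to $\pm d^{-1/2}$. Also, $S\mathbf 1=\sqrt d\,e_1$. Put
$$K=(S,\ -\Sigma S,\ 0)\in\mathbb R^{d\times3d},\qquad y=\mathbf 1_{3d}/\sqrt{3d}.$$
Let $z=(1,1,-2)^\top\otimes\mathbf 1_d$ if $d\ge4$, and $z=(1,0,-1)^\top$ if $d=1$.

Let $\mathcal P$ be the set of positions of the non-zero elements of $K^\top K$. It consists of the first $2d$ diagonal positions and the two blocks containing $-S\Sigma S$. Hence
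$$Ky=0,\qquad z^\top y=0,\qquad \sum_{(i,j)\in\mathcal P}z_iz_j\ge d^2,\qquad |z_iz_j|\le\sqrt d\,|(K^\top K)_{ij}|\ \text{ on }\mathcal P.\tag{3.2}$$
With $\lambda_d=N\mathbf u\sqrt d$, $\delta^2=\theta\lambda_d$ and $\epsilon^2=\mathbf u/(4\sqrt d)$, define
$$Z_d=\begin{pmatrix}K\\ \delta\,(I_3\otimes S)\\ \epsilon\,\mathbf 1_Nz^\top\end{pmatrix}.$$
Then $Z_d^\top Z_d=K^\top K+\delta^2I+N\epsilon^2zz^\top$. For $3d\le n$, this gives
$$\sqrt2\le\|Z_d\|_2\le2,\qquad \sigma_{\min}(Z_d)=\|Z_dy\|_2=\delta,\qquad \|Z_d^\top Z_d-K^\top K\|_F=O(\theta).\tag{3.3}$$

**Definition 3.1 (A block of type $(d,L,\tau)$).** Let $0\le L\le\log_2d$, $3d(L+1)\le n$ and $0<\tau\le1$. Let $T_1,\dots,T_L$ have the form $I_3\otimes T$ with $T$ orthogonal of order $d$. Put $U_i=T_{i+1}\cdots T_L$, with $U_L=I$. A block of type $(d,L,\tau)$ is a matrix
$$B=\operatorname{diag}(\Omega_1,I_N,\Omega_3)\begin{pmatrix}\tau\sqrt{L+1}\,Z_dU_0^\top&0&\cdots&0\\ \beta I&-\beta T_1&&\\ &\ddots&\ddots&\\ &&\beta I&-\beta T_L\end{pmatrix},\qquad \beta=\frac{(L+1)\sqrt{\lambda_d}}\theta.$$
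Here $\Omega_1\in\mathbb R^{m_1\times4d}$ and $\Omega_3\in\mathbb R^{m_3\times3dL}$ have orthonormal columns, and
$$m_1\le\theta N,\qquad \zeta:=(m_3+n)n\mathbf u\le\theta^3N\mathbf u.\tag{3.4}$$
If $L=0$, the lower rows are absent and we set $m_3=\beta=0$. We call the first $m_1+N$ rows the *top part*.

Since $L+1\le2\sqrt d$, we have $\lambda_d(L+1)^2\le mn\mathbf u$. Thus $\beta\le1$.

Put $U=\operatorname{diag}(U_0,\dots,U_L)$, and index the coordinates of $\mathbb R^{L+1}$ by $0,\dots,L$. Let $\mathcal D$ be the $L\times(L+1)$ matrix with rows $(e_{i-1}-e_i)^\top$. Then
$$U^\top B^\top BU=\tau^2(L+1)\,e_0e_0^\top\otimes Z_d^\top Z_d+\beta^2\,\mathcal D^\top\mathcal D\otimes I.\tag{3.5}$$
For any vectors $b_0,\dots,b_L$, the Cauchy–Schwarz inequality gives
$$\sum_{i=0}^L\|b_i\|_2^2\le2(L+1)\|b_0\|_2^2+2(L+1)^2\sum_{i=1}^L\|b_i-b_{i-1}\|_2^2.$$
For $L\ge1$, we have $\beta^2\ge(L+1)^2\tau^2\delta^2$. Therefore, every block satisfies
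$$\sigma_{\min}(B)^2\ge\tfrac12\tau^2\theta\lambda_d.\tag{3.6}$$

### 3.2 Lemmas to prove Theorem 1.2

The first lemma shows that the effect of stagnation survives perturbation and scaling. In it, $K$, $z$ and $y$ are padded with leading zeros, so that they refer to the last $3d$ columns.

**Lemma 3.2 (An indefinite Gram matrix).** *There is an absolute constant $\vartheta>0$ with the following property. Let the floating-point matrix $W$ have at most $m$ rows and $n$ columns. Let it consist of consecutive row blocks $W_1,W_2,W_3$ with $m_1,N,m_3$ rows. Suppose that, for some $\alpha>0$,*

*(a) $\|W_1^\top W_1-\alpha^2K^\top K\|_F\le\vartheta\alpha^2\sqrt d$;*

*(b) every row $w^\top$ of $W_2$ satisfies $\|w-\alpha\epsilon z\|_2\le\vartheta\alpha\epsilon\sqrt d$;*

*(c) some $\hat y$ satisfies $\|\hat y-y\|_2\le\vartheta$ and $\|W\hat y\|_2^2\le\vartheta\alpha^2\lambda_d$;*

*(d) $m_1\le\vartheta N$, $mn\mathbf u\le\vartheta$ and $(m_3+n)n\mathbf u\|W\|_2^2\le\vartheta\alpha^2\lambda_d$.*

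*Let $G$ be the computed Gram matrix of $W$. Then Cholesky factorization of $fl(G+s'I)$ breaks down for $0\le s'\le\vartheta\alpha^2\lambda_d$.*

*Proof.* Put $G^*=\alpha^2K^\top K$ and $P^*=\alpha^2\epsilon^2zz^\top$. Let $\Delta^*$ be $P^*$ with its elements on $\mathcal P$ replaced by zero. We have $\|G^*\|_F=2\alpha^2\sqrt d$ and $\|P^*\|_F\le1.5\alpha^2\mathbf u\sqrt d$. By (3.2),
$$y^\top\Delta^*y\le-\tfrac1{12}\alpha^2\mathbf u\sqrt d,\qquad |P^*_{ij}|\le\tfrac{\mathbf u}4|G^*_{ij}|\ \text{ on }\mathcal P.\tag{3.7}$$

*The rows of $W_1$.* Lemma 2.5, (a) and (d) give $\|G_{m_1}-W_1^\top W_1\|_F=O(\vartheta\alpha^2\lambda_d)$.

*The rows of $W_2$.* By (b) and $\mathbf u\le\vartheta$, each such row has $\|P_t-P^*\|_F=O(\vartheta\alpha^2\mathbf u\sqrt d)$. Put $\Delta_t=G_t-G_{t-1}$. Lemma 2.1 gives $|\Delta_t|\le2|P_t|$. These $N$ steps therefore move the Gram matrix by $O(\alpha^2N\mathbf u\sqrt d)$ in the Frobenius norm. Hence $\|G_{t-1}-G^*\|_F=O(\vartheta\alpha^2\sqrt d)$ at each of them.

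Fix one position. Write $g,g^*,x,x^*$ for the elements of $G_{t-1},G^*,P_t,P^*$ there. We claim that
$$|(\Delta_t-\Delta^*)_{ij}|\le4|x-x^*|+\mathbf u|g-g^*|+\mathbf u|x|.\tag{3.8}$$
Outside $\mathcal P$, we have $g^*=0$ and $\Delta^*_{ij}=x^*$, so (3.8) follows from Lemma 2.1. On $\mathcal P$, we have $\Delta^*_{ij}=0$. If $(\Delta_t)_{ij}\ne0$ there, then Lemma 2.1 and (3.7) give
$$|x|\ge\tfrac{\mathbf u}2|g|\ge2|x^*|-\tfrac{\mathbf u}2|g-g^*|\ge2|x|-2|x-x^*|-\tfrac{\mathbf u}2|g-g^*|.$$
Thus $|(\Delta_t)_{ij}|\le2|x|\le4|x-x^*|+\mathbf u|g-g^*|$, and (3.8) is proved. Taking Frobenius norms, we get $\|\Delta_t-\Delta^*\|_F=O(\vartheta\alpha^2\mathbf u\sqrt d)$.

*The rows of $W_3$.* The last $m_3$ steps add $W_3^\top W_3$, with an error bounded entrywise by
$$\gamma_{m_3+1}\big(|G_{m_1+N}|+|W_3|^\top|W_3|\big)\le2\gamma_{m_3+1}|W|^\top|W|.$$
By (d), its Frobenius norm is $O(\vartheta\alpha^2\lambda_d)$.

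Combining the three parts gives
$$\|G-W_1^\top W_1-W_3^\top W_3-N\Delta^*\|_F=O(\vartheta\alpha^2\lambda_d).$$
With (c) and (3.7), we obtain
$$\hat y^\top(G+s'I)\hat y\le-\big(\tfrac1{12}-O(\vartheta)\big)\alpha^2\lambda_d.$$
In Lemma 2.3, we have $\nu a\le\nu(2\|W\|_2^2+s')=O(\vartheta\alpha^2\lambda_d)$. For small $\vartheta$, that lemma gives breakdown. ∎

**Lemma 3.3 (Breakdown on one block).** *Let $\theta$ be small enough, and let $B$ have type $(d,L,\tau)$. SCholeskyQR3 breaks down on $fl(B)$ in each of the following cases:*

1. *$L=0$, $\tau=1$ and $0\le s\le\theta\lambda_d$;*
2. *$L=0$ and $s\ge\tau^2/\theta$;*
3. *$L\ge1$, $\tau^2\ge\theta^2N\mathbf u$ and $\tau^2/\theta\le s\le\lambda_d$.*

*Proof.* We begin with cases 2 and 3. We may assume that the first Cholesky factorization completes, with factor $Y$. Put $\alpha=\tau/\sqrt s$, so that $\alpha^2\le\theta$. In case 3, the definition of $\beta$ and (3.4) give
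$$s(L+1)^2\le\theta^2\beta^2,\qquad \zeta\le\theta\tau^2\le\theta^2s.\tag{3.9}$$
Hence, in both cases, $(L+1)\tau^2\le s+\beta^2$ and $\zeta(s+\beta^2)\le2\theta^2s$.

*Step 1: the errors of the first pass.* Write $Y^\top Y=B^\top B+sI+E$. The top part of $B$ has squared Frobenius norm $O(n\tau^2)$, and the remaining rows have squared Frobenius norm $O(n\beta^2)$.

Accumulating the top part contributes $O(mn\mathbf u\tau^2)$ to $\|E\|_F$. Rounding $B$ and accumulating the last $m_3$ rows contribute $O((m_3+1)n\mathbf u(\tau^2+\beta^2))$. The diagonal elements of the shifted Gram matrix are $O(s+\beta^2)$, so Lemma 2.3 contributes $O(n^2\mathbf u(s+\beta^2))$. Altogether,
$$\|E\|_F=O\big(mn\mathbf u\tau^2+\zeta(s+\beta^2)\big)=O(\theta s).\tag{3.10}$$

*Step 2: the factor without the top part.* Let $R_*$ be the Cholesky factor of $\beta^2\mathcal D^\top\mathcal D+sI$, and put $Y_0=U(R_*\otimes I)U^\top$. This matrix is block upper triangular, and its diagonal blocks are positive multiples of $I$. Thus $Y_0$ is upper triangular. Define
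$$g=\sqrt{s(L+1)}\,R_*^{-\top}e_0,\qquad g'=\frac{R_*\mathbf 1}{\sqrt{s(L+1)}}=\sqrt{\frac s{L+1}}\,R_*^{-\top}\mathbf 1.$$
Here we used $R_*^\top R_*\mathbf 1=s\mathbf 1$. We have $\|g'\|_2=1$ and $g^\top g'=1$, and the last element of $g'$ is positive. We claim that
$$\|g-e_L\|_2+\|g'-e_L\|_2=O(\theta).\tag{3.11}$$

For $L=0$, both vectors equal $1$. For $L\ge1$, let $\mathcal D_1$ consist of the first $L$ columns of $\mathcal D$. Its inverse is the upper triangular matrix of ones. Let $\tilde x$ denote the first $L$ elements of a vector $x$. Since $R_*$ is triangular, the first $L$ elements of $R_*^{-\top}x$ have squared norm
$$\tilde x^\top(\beta^2\mathcal D_1^\top\mathcal D_1+sI)^{-1}\tilde x\le\beta^{-2}\|\mathcal D_1^{-\top}\tilde x\|_2^2.$$
This is at most $L/\beta^2$ for $x=e_0$, and at most $L^3/\beta^2$ for $x=\mathbf 1$. By (3.9), $\|\tilde g\|_2\le\theta$ and $\|\tilde g'\|_2\le\theta$. The identities $\|g'\|_2=g^\top g'=1$ now give (3.11).

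*Step 3: the effect of the top part.* Put $Y_1=YY_0^{-1}$. By (3.3), (3.5) and (3.10),
$$Y_1^\top Y_1=I+\alpha^2U(gg^\top\otimes K^\top K)U^\top+F,\qquad \|F\|_F=O(\theta).$$
Let $q=g\otimes(1,-1,0)^\top$ and $U'=U\big(I_{L+1}\otimes\operatorname{diag}(S,\Sigma S,S)^\top\big)$. The first two terms on the right sum to
$$U'\big((I+\alpha^2qq^\top)\otimes I_d\big)U'^\top.$$
The orthogonal matrix $U'$ is block diagonal with blocks of order $d$. Hence this sum has Cholesky factor $U'(R'\otimes I_d)U'^\top$, where $R'$ is the Cholesky factor of $I+\alpha^2qq^\top$. Lemma 2.4 gives $\|R'-I\|_2=O(\theta)$. A second application of Lemma 2.4, with the perturbation $F$, gives
$$\|Y_1-I\|_2=O(\theta).\tag{3.12}$$

*Step 4: four properties of $\bar W=BY^{-1}$.* First, the top part of $\bar W$ equals
$$\alpha\operatorname{diag}(\Omega_1,I_N)\,Z_d\Pi,\qquad\text{with }\ \|\Pi-(0,\dots,0,I_{3d})\|_2=O(\theta).\tag{3.13}$$
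Indeed, $\Pi=(g^\top\otimes I)U^\top Y_1^{-1}$, and we apply (3.11) and (3.12).

Second, put $\hat y=Y_1U(g'\otimes y)=YU(\mathbf 1\otimes y)/\sqrt{s(L+1)}$. The first expression shows that $\hat y$ is within $O(\theta)$ of the padded $y$. The second expression, (3.3) and (3.5) give
$$\|\bar W\hat y\|_2^2=\alpha^2\delta^2=\theta\alpha^2\lambda_d.\tag{3.14}$$

Third,
$$\zeta\|\bar W\|_2^2=O(\theta\alpha^2\lambda_d).\tag{3.15}$$
In case 2, this follows from $\|\bar W\|_2=O(\alpha)$ and (3.4). In case 3, (3.10) gives $Y^\top Y\succeq B^\top B$, so $\|\bar W\|_2\le1$. We then use $\zeta\le\theta\tau^2\le\theta\alpha^2\lambda_d$.

Fourth, each row of the computed $W$ differs from the corresponding row of $\bar W$ by a relative error $O(\sqrt{n\mathbf u})$ in the 2-norm. To see this, note that rounding a row of $B$ multiplies it by a diagonal matrix within $\mathbf u$ of $I$. Thus Lemma 2.2 and (2.1) hold for the rows of $B$ with $\gamma_{n+1}$ in place of $\gamma_n$. Since $\kappa_2(Y)^2=O(1+\beta^2/s)$, we get
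$$\eta^2=O\big(n\mathbf u\,\zeta(1+\beta^2/s)\big)=O(n\mathbf u).$$

*Step 5: applying Lemma 3.2.* By (3.13), the matrix $\bar W_1^\top\bar W_1-\alpha^2K^\top K$ has rank at most $6d$ and 2-norm $O(\theta\alpha^2)$. Also, $\|\bar W_1\|_2=O(\alpha)$ and $\|\bar W_1\|_F=O(\alpha\sqrt d)$. Each row of $\bar W_2$ equals $\alpha\epsilon z^\top\Pi$. Since $\sqrt{n\mathbf u}\le\theta$, the fourth property gives (a) and (b) with $O(\theta)$ in place of $\vartheta$.

The fourth property also gives $\|W-\bar W\|_F^2=O(\zeta\|\bar W\|_2^2)$. With (3.1), (3.4), (3.14) and (3.15), we obtain (c) and (d) in the same form. For small $\theta$, Lemma 3.2 with $s'=0$ shows that the second Cholesky factorization breaks down.

In case 1, the four properties hold directly for $\bar W=B$, $W=fl(B)$, $\alpha=1$, $\Pi=I$ and $\hat y=y$. Step 5 with $s'=s$ shows that the first Cholesky factorization breaks down. ∎

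### 3.3 Proof of Theorem 1.2

*Proof.* For powers of four $d_1\le d_2$, take the following blocks. The last column of the table comes from Lemma 3.3.

| Block | Type | Shifts that cause breakdown |
|---|---|---|
| $B_1$ | $(d_1,0,1)$ | $0\le s\le\theta\lambda_{d_1}$ |
| $B_2$ | $(d_2,L,\theta\sqrt{\lambda_{d_1}})$, $L\ge1$ | $\theta\lambda_{d_1}\le s\le\lambda_{d_2}$ |
| $B_3$ | $(d_1,0,\theta\sqrt{\lambda_{d_2}})$ | $s\ge\theta\lambda_{d_2}$ |

Fill the remaining columns with $B_4=(nj)^{-1/2}\,\mathbf 1_j\otimes I$, where $j=\lfloor N/n\rfloor$. The four blocks have at most $8N$ rows in total. Let $X$ be $fl(\operatorname{diag}(B_1,B_2,B_3,B_4))$, padded with zero rows.

Operations with zero are exact, so the algorithm processes the diagonal blocks independently. The three intervals cover $[0,\infty)$. Therefore, it breaks down for every shift.

Each block has 2-norm at most $4$. By (3.6), $B_1$, $B_2$ and $B_3$ satisfy $\sigma_{\min}^2\ge\frac12\theta^3\lambda_{d_1}\lambda_{d_2}$. So does $B_4$, because $1/n\ge\lambda_{d_2}^2$. Rounding changes the singular values by at most $4\sqrt n\,\mathbf u$. By (3.1), this is less than half of the lower bound on $\sigma_{\min}$.

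We now fix $\theta$ and let $C$ denote constants that depend only on it. We have proved that $X$ has full rank, that $\|X\|_2\ge1$, and that
$$\kappa_2(X)\le\frac C{m\mathbf u\,(d_1d_2)^{1/4}}.\tag{3.16}$$

*Case (i).* Let $d_2$ be the largest power of four with $12d_2\le n$. Let $d_1$ be the largest power of four not exceeding $\min(r,d_2)$. The first three blocks use at most $n$ columns. Since $d_2\ge n/48$ and $d_1\ge r/48$, (3.16) is the required bound.

For $B_2$, take $L=1$, $T_1=I_3\otimes S$ and
$$\Omega_3=j_3^{-1/2}\,\mathbf 1_{j_3}\otimes I_3\otimes S\Sigma S,\qquad j_3=\lfloor\theta^3N/(2n^2)\rfloor.$$
For each block with parameter $d$, take $\Omega_1=j_1^{-1/2}\,\mathbf 1_{j_1}\otimes I_{4d}$ with $j_1=\lfloor\theta N/(4d)\rfloor$. By (3.1), these integers are positive and (3.4) holds.

The top part of $B_2$ has at most three non-zero elements in each row, because for $d\ge4$
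$$Z_d(I_3\otimes S)=\begin{pmatrix}(I,\ -\Sigma,\ 0)\\ \delta I\\ \epsilon\sqrt d\,\mathbf 1_N(e_1^\top,\ e_1^\top,\ -2e_1^\top)\end{pmatrix}.\tag{3.17}$$
Thus the top part contains at most $6N$ non-zero elements, and the rest of $B_2$ contains $6d_2^2j_3\le N$. The blocks $B_1$ and $B_3$ contain at most $6Nd_1$ each, and $B_4$ contains at most $N$. Hence $k\le20Nd_1\le rm$.

It remains to bound $c$. The squared elements of $B_1$, $B_3$ and $B_4$ are at most $C/m$. By (3.17), the squared elements of the top part of $B_2$ are at most $C\lambda_{d_1}n/m$. The remaining non-zero elements of $B_2$ come from $S\Sigma S$ and $S\Sigma$, and their squares equal $\beta^2/(j_3d_2)\le C\lambda_{d_2}n/m$. If $mn^{3/2}\mathbf u\le1$, then $\lambda_{d_2}n\le1$. Therefore, $c^2\le C/m$ and $l\le C\sqrt r$.

*Case (ii).* Take $d_1=1$. Let $d_2$ be the largest power of four with $3d_2(1+\log_2d_2)\le n-6$. Then $d_2\ge4$ and $d_2\ge n/(C\ln n)$. Let all the matrices $\Omega_1,\Omega_3$ be identities, so that (3.4) follows from (3.1). For $B_2$, take
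$$L=\log_2d_2,\qquad T_i=I_3\otimes I_{2^{i-1}}\otimes H\otimes I_{2^{L-i}}.$$
Then $U_0=I_3\otimes S$, and each $T_i$ has two non-zero elements in each row. With (3.17), each row of $X$ has at most three. The bound on $\kappa_2(X)$ follows from (3.16).

*Case (iii).* Take $d_1=d_2=1$ and $\Omega_1=I$, and omit $B_2$. The intervals for $B_1$ and $B_3$ already cover $[0,\infty)$. Each row of $Z_1$ has at most two non-zero elements, and (3.16) applies. Theorem 1.2 is proved. ∎

## 4 Proof of Theorem 1.3 and Theorem 1.4

### 4.1 A lemma to prove Theorem 1.3

A *Stieltjes matrix* is a symmetric positive definite matrix with non-positive off-diagonal elements. Its inverse is entrywise non-negative, and its Schur complements are Stieltjes matrices. In particular, each row of its Cholesky factor has exactly one positive element. The next lemma uses only this sign condition, so it allows dense rows.

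**Lemma 4.1 (Rows with one positive element).** *Let $A$ be a Stieltjes matrix of order $n'\ge2$. Suppose that $U^\top U\preceq A$, $V^\top V\preceq A$, and each row of $U$ and of $V$ has at most one positive element. Then*
$$\||UA^{-1}V^\top|\|_2\le44\ln(n'+1).$$

*Proof.* The matrix $\Phi=\operatorname{diag}(A^{-1}\mathbf 1)$ has a positive diagonal. Replacing $A,U,V$ by $\Phi A\Phi,U\Phi,V\Phi$, we may assume $A\mathbf 1\ge0$. Then all the coefficients in
$$x^\top Ax'=\sum_{i<j}|A_{ij}|(x_i-x_j)(x'_i-x'_j)+\sum_i(A\mathbf 1)_i\,x_ix'_i\tag{4.1}$$
are non-negative. For a row $e$ of $U$ or $V$, let $j(e)$ be the position of its positive element, or any position if there is none. Functions of vectors are taken entrywise, and $x_+=\max(x,0)$.

*Step 1: truncation.* Let $h\ge0$, and put $h^\lambda=\min(h,\lambda)$ for $\lambda\ge0$. Both $h^\lambda$ and $h-h^\lambda$ are non-negative, non-decreasing functions of $h$. By (4.1),
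$$\|Uh^\lambda\|_2^2\le(h^\lambda)^\top Ah^\lambda\le(h^\lambda)^\top Ah.$$
If $\lambda\ge h_{j(e)}$, truncation lowers only those elements of $h$ whose coefficients in row $e$ are non-positive. Hence $(Uh^\lambda)_e\ge(Uh)_e$ for such $\lambda$. Integrating against $(1+\lambda)^{-2}$ and summing over the rows, we get
$$\sum_e\frac{((Uh)_e)_+^2}{1+h_{j(e)}}\le\int_0^\infty\frac{(h^\lambda)^\top Ah}{(1+\lambda)^2}\,d\lambda=\ln(1+h)^\top Ah.\tag{4.2}$$

*Step 2: heat flow.* Fix non-negative unit vectors $a$ and $b$, indexed by the rows of $U$ and $V$. Define a positive probability vector $\pi$ by
$$\pi_j=\frac13\Big(\sum_{e:\,j(e)=j}a_e^2+\sum_{e:\,j(e)=j}b_e^2+\frac1{n'}\Big).$$
Put $M=\operatorname{diag}(\pi)$ and $h^{(i)}(t)=\exp(-tM^{-1}A)\,e_i/\pi_i$. The off-diagonal elements of $-M^{-1}A$ are non-negative, so $h^{(i)}(t)\ge0$. Moreover, $\frac d{dt}\pi^\top h^{(i)}=-\mathbf 1^\top Ah^{(i)}\le0$, so $\pi^\top h^{(i)}(t)\le1$.

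For a function $f$ of $h$, write
$$\langle f\rangle=2\sum_i\pi_i\int_0^\infty f\big(h^{(i)}(t)\big)\,dt.$$
With $A'=M^{-1/2}AM^{-1/2}$, we have
$$\langle hh^\top\rangle=2\int_0^\infty M^{-1/2}e^{-2tA'}M^{-1/2}\,dt=A^{-1}.\tag{4.3}$$

*Step 3: entropy.* Let $\chi(x)=\int_0^x\ln(1+\xi)\,d\xi$, so that $0\le\chi(x)\le x\ln(1+x)$. Along each flow,
$$\sum_ea_e^2(1+h_{j(e)})\le1+3\pi^\top h\le4.$$
The Cauchy–Schwarz inequality and (4.2) give
$$\big(a^\top(Uh)_+\big)^2\le4\ln(1+h)^\top Ah=-4\frac d{dt}\sum_j\pi_j\chi(h_j).$$
We integrate in $t$ and use the concavity of the logarithm:
$$\big\langle(a^\top(Uh)_+)^2\big\rangle\le8\sum_i\pi_i\ln(1+1/\pi_i)\le8\ln(n'+1).$$
By (4.3), $\langle(a^\top Uh)^2\rangle=a^\top UA^{-1}U^\top a\le1$. Since $|Uh|=2(Uh)_+-Uh$, the triangle inequality gives
$$\big\langle(a^\top|Uh|)^2\big\rangle\le\big(1+\sqrt{32\ln(n'+1)}\big)^2\le44\ln(n'+1).$$
The same bound holds for $b$ and $V$. Finally, (4.3) and the Cauchy–Schwarz inequality give
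$$a^\top|UA^{-1}V^\top|\,b\le\big\langle(a^\top|Uh|)(b^\top|Vh|)\big\rangle\le44\ln(n'+1).$$
The 2-norm of a non-negative matrix is attained on non-negative vectors, so the lemma is proved. ∎

### 4.2 Proof of Theorem 1.3

The proof has three parts: the case $v=0$, the exceptional rows, and the sharpness of the logarithm.

#### 4.2.1 At most two non-zero elements in each row

Let $X$ have at most two non-zero elements in each row, with no assumption on its rank. For $\varepsilon>0$, let $R$ be the Cholesky factor of $A=X^\top X+\varepsilon I$. We prove
$$\||XR^{-1}|\|_2\le63\ln(2n+1).\tag{4.4}$$

We remove the signs by the usual double cover of a signed graph. Write $X=X'-X''$, where $X'$ and $X''$ have at most one non-zero element in each row. With $F_-=(-F)_+$, define
$$\ell(F)=\begin{pmatrix}F_+&F_-\\F_-&F_+\end{pmatrix},\qquad \tilde X=\ell(X')-\ell(X''),\qquad \Theta_j=\begin{pmatrix}I_j\\-I_j\end{pmatrix}.$$
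Each row of $\tilde X$ has at most one positive and one negative element. Hence $\tilde A=\tilde X^\top\tilde X+\varepsilon I$ is a Stieltjes matrix. Direct multiplication gives
$$\Theta_m^\top\tilde X=X\Theta_n^\top,\qquad \tilde A\Theta_n=\Theta_nA.$$

Let $A_j$ be the Schur complement of $A$ after elimination of the indices $i<j$. Let $\tilde A_j$ be that of $\tilde A$ after elimination of the pairs $i,n+i$ with $i<j$. We pad both with zeros to their original sizes. In the basis $(e_i\pm e_{n+i})/\sqrt2$, the matrix $\tilde A$ is block diagonal, and its block for the minus sign is $A$. Eliminating pairs respects this splitting, so $\tilde A_j\Theta_n=\Theta_nA_j$.

Let $\tilde a_j^\top$ be row $j$ of $\tilde A_j$. It has one positive element, and
$$\tilde a_j^\top\Theta_n=e_j^\top A_j=R_{jj}\,e_j^\top R.$$
In particular, $R_{jj}^2=(\tilde A_j)_{jj}-(\tilde A_j)_{j,n+j}\ge(\tilde A_j)_{jj}$. Therefore,
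$$\frac{\tilde a_j\tilde a_j^\top}{R_{jj}^2}\preceq\frac{\tilde a_j\tilde a_j^\top}{(\tilde A_j)_{jj}}\preceq\tilde A_j-\tilde A_{j+1}.$$
The middle term is what the elimination of $j$ subtracts. The elimination of $n+j$ subtracts another positive semidefinite matrix, which proves the second inequality.

Let $V$ have the rows $\tilde a_j^\top/R_{jj}$. Summing over $j$ gives $V^\top V\preceq\tilde A$. Also $V\Theta_n=R$, so
$$\Theta_m^\top\tilde X\tilde A^{-1}V^\top=XA^{-1}R^\top=XR^{-1}.$$
Lemma 4.1 with $U=\tilde X$, together with $\||\Theta_m|\|_2=\sqrt2$, proves (4.4).

#### 4.2.2 The exceptional rows

Split the rows of $X$ into $X_0$, with at most two non-zero elements in each row, and $X_1$, with $v$ rows. Let $R_0$ be the Cholesky factor of $X_0^\top X_0+\varepsilon I$. Put $F=X_1R_0^{-1}$, and let $T$ be the Cholesky factor of $I+F^\top F$. Then $TR_0$ is the Cholesky factor of $X^\top X+\varepsilon I$.

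We have $\|T^{-1}\|_2\le1$. Moreover, $T^{-1}=(I+F^\top F)^{-1}T^\top$ differs from the lower triangular $T^\top$ by a matrix of rank at most $v$. Thus every block of $T^{-1}$ strictly above the diagonal has Frobenius norm at most $\sqrt v$.

Repeated bisection splits the strict upper triangle into $\lceil\log_2n\rceil$ families of such blocks. The blocks within one family have disjoint rows and disjoint columns. Hence
$$\||T^{-1}|\|_2\le1+\sqrt v\,\lceil\log_2n\rceil.$$
The $v$ rows of $FT^{-1}$ have norm at most one. With (4.4), we get
$$\||X(TR_0)^{-1}|\|_2\le63\ln(2n+1)\big(1+\sqrt v\,\lceil\log_2n\rceil\big)+\sqrt v\le\mu.$$
Letting $\varepsilon\to0$ proves the upper bound.

#### 4.2.3 Sharpness of the logarithm

Let $n=w^2$. Index the columns by $(i,x)$, with $1\le i\le w$ and $x\in\mathbb Z/w\mathbb Z$, and order them by increasing layer $i$. Let $X\in\mathbb R^{2n\times n}$ map $f$ to all the differences
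$$f(i,x+1)-f(i,x),\qquad f(i+1,x)-f(i,x),$$
where $f(w+1,\cdot)=0$. Then $v=0$, $\|X\|_2^2\le8$, and $X^\top X$ is a Stieltjes matrix. Its Cholesky factor satisfies $|R|=2\operatorname{diag}(R)-R$, so $\||R|\|_2\le9$.

Let $R_D$ be the block diagonal part of $R$ with respect to the layers, and put $P=R^{-1}R_D$. Since $XP=QR_D$, we have $\||XP|\|_2\le9\||Q|\|_2$.

The diagonal blocks of $P$ are identities, and $X^\top XP=R^\top R_D$ is block lower triangular. Thus a column $f$ of $P$ belonging to layer $j$ is a coordinate vector on that layer, and $X^\top Xf$ vanishes on all earlier layers.

For $\xi\in(2\pi/w)\mathbb Z\cap[0,\pi]$, put $\hat f_i=\sum_xf(i,x)e^{\mathrm ix\xi}$. Then $|\hat f_j|=1$ and, with $\hat f_0:=\hat f_1$,
$$\hat f_{i+1}+\hat f_{i-1}=\big(2+4\sin^2(\xi/2)\big)\hat f_i,\qquad 1\le i<j.$$
Define $b\in[0,\xi]$ by $\sinh(b/2)=\sin(\xi/2)$. Solving the recurrence gives
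$$|\hat f_i|=\frac{\cosh((i-\frac12)b)}{\cosh((j-\frac12)b)}\ge e^{-(j-i)\xi}.$$
For $4\le t<j$, choose such a $\xi$ in $[2\pi/t,4\pi/t]$. Then
$$\sum_x|f(j-t,x+1)-f(j-t,x)|\ge2\sin(\xi/2)\,e^{-t\xi}\ge\frac{4e^{-4\pi}}t.$$
Summing over $t$ shows that $\|Xf\|_1$ is at least a constant multiple of $\ln w$ when $j>w/2$ and $w$ is large. This holds for at least half of the columns of $P$. Since $\||XP|\|_2\ge\mathbf 1^\top|XP|\mathbf 1/(\sqrt2\,n)$, Theorem 1.3 is proved. ∎

### 4.3 Proof of Theorem 1.4

#### 4.3.1 The shifted pass

By Lemma 2.5 and $\|X^\top X\|_F\le\|X\|_2\|X\|_F$, the first Gram matrix has error at most $2.1m\rho\mathbf u\|X\|_2^2$ in the Frobenius norm. We have $s\le0.094\|X\|_2^2$, so the diagonal elements of $G+sI$ are at most $1.12\|X\|_2^2$. By Lemma 2.3, the factorization completes, and
$$Y^\top Y=X^\top X+sI+E,\qquad \|E\|_F\le(2.1+1.65\cdot1.12)\,m\rho\mathbf u\|X\|_2^2\le0.36s.$$
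Therefore,
$$\|XY^{-1}\|_2\le1,\qquad \sigma_{\min}(XY^{-1})^{-2}\le1+\frac{1.36s}{\sigma_{\min}(X)^2}.\tag{4.5}$$
We also get $\|Y\|_2^2\le1.13\|X\|_2^2$ and $\sigma_{\min}(Y)^2\ge0.64s$, so $\kappa_2(Y)\le0.41/\sqrt{m\mathbf u}$. By (2.2),
$$\|W-XY^{-1}\|_F\le0.43\sqrt{m\mathbf u}\le0.03,\qquad \|W\|_2\le1.03.\tag{4.6}$$

Let $Y_0$ be the exact Cholesky factor of $X^\top X+sI$. The matrix $XY_0^{-1}$ consists of rows of the orthogonal factor of $\binom X{\sqrt sI}$. Theorem 1.3 therefore gives $\||XY_0^{-1}|\|_2\le\mu$. By Lemma 2.4,
$$\|XY_0^{-1}-XY^{-1}\|_F=\|XY^{-1}(YY_0^{-1}-I)\|_F\le0.36.$$
With (4.6), we obtain $\||W|\|_2\le\mu+0.4$.

#### 4.3.2 The second pass

By Lemmas 2.5 and 2.2, the error in the Gram matrix of $W$ has 2-norm at most
$$\min\big(2.1m\sqrt n\,\mathbf u\|W\|_2^2,\ \gamma_m(\mu+0.4)^2\big)\le2.3m\psi^2\mathbf u.$$
In Lemma 2.3, we have $\nu a\le1.8m\mathbf u$. Since $2\le\psi^2\le\sqrt n$, the sum of these two bounds is at most
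$$\omega:=3.3m\psi^2\mathbf u,\qquad 6.6m\mathbf u\le\omega\le0.026.$$
By (1.3) and (4.5),
$$\omega\,\sigma_{\min}(XY^{-1})^{-2}\le0.026+\frac{1.36\cdot12\cdot3.3}{45^2}\le0.053.$$
With (4.6), this gives $\sigma_{\min}(W)\ge(4.3-0.17)\sqrt\omega\ge4\sqrt\omega$. Hence the second factorization completes, and
$$\tfrac{15}{16}W^\top W\preceq D^\top D\preceq\tfrac{17}{16}W^\top W.$$
It follows that $\|D\|_2\le1.07$ and $\kappa_2(D)\le0.11/\sqrt{m\mathbf u}$. By (2.2), $\|V-WD^{-1}\|_F\le0.008$. Thus the singular values of $V$ lie in $[0.96,1.05]$.

#### 4.3.3 Orthogonality and residual

By Lemmas 2.5 and 2.3, the third factorization completes, with
$$\|J^\top J-V^\top V\|_F\le2.32m\sqrt n\,\mathbf u+1.86m\mathbf u\le3.3m\sqrt n\,\mathbf u\le0.026.$$
The singular values of $J$ therefore lie in $[0.946,1.063]$. For $\bar Q=VJ^{-1}$, this bound and (2.2) give
$$\|\bar Q^\top\bar Q-I\|_F\le3.7m\sqrt n\,\mathbf u,\qquad \|Q-\bar Q\|_F\le1.2m\mathbf u\le0.6m\sqrt n\,\mathbf u.$$
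Since $\|Q\|_2+\|\bar Q\|_2\le2.04$, the bound on orthogonality follows.

For the residual, let $Z=fl(JD)$ and $R=fl(ZY)$. Then
$$QR-X=Q(R-ZY)+Q(Z-JD)Y+(QJ-V)DY+(VD-W)Y+(WY-X).$$
The matrices $W,V,Q,D,J$ have 2-norm at most $1.07$. Also, $\|Y\|_2\le1.07\|X\|_2$ and $\|Z\|_2\le1.1^2$. By Lemma 2.2, each of the five terms has Frobenius norm at most $1.02\cdot1.1^4\,n^2\mathbf u\|X\|_2$. Their sum is below $8n^2\mathbf u\|X\|_2$. Theorem 1.4 is proved. ∎

## 5 Conclusions

For tall matrices and row-by-row accumulation, sparsity enlarges the worst-case range of SCholeskyQR3 by the fourth root of the inverse density, up to constants. No choice of the shifted item improves this order, because the shifted pass can turn a sparse matrix into one with the largest order of Gram error possible for dense matrices. Three non-zero elements in each row almost suffice for this effect. With two, Theorem 1.3 prevents it.

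The factors $(\ln n)^{1/4}$ and $\ln n$ in the last two rows of Table 1 remain open. Our lower bounds concern Algorithm 2 with a scalar shift and the summation (1.1). They do not cover pairwise summation or a preliminary scaling of the columns.
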